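\documentclass[a4paper]{ifacconf}
\usepackage{natbib,amsmath,amssymb,enumitem}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Sign-Constrained Paths and Identifiability of Dynamical Networks with Partial Node Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of transfer functions with a known graph, in which all nodes are excited and some are measured. Constrained vertex-disjoint paths guarantee identifiability for all network matrices, and an exact test is known when only the graph is given. We allow the signs of any subset of the edges to be given as well. If signs are given, we also assume that certain principal minors are positive; this is automatic for the signs of the leading coefficients in a strictly proper network. We prove a necessary and sufficient graph condition for identifiability under every such specification. The paths need not be unique: it is enough that competing sets of paths have the same sign. This is also necessary if the number of measured nodes equals the out-degree of the node under study. For planar networks with positive edges and all measured nodes on one face, we obtain an exact path condition and a polynomial-time test, for any number of measured nodes. Without planarity the problem is coNP-complete, already for positive edges and two measured nodes.
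\end{abstract}

\end{frontmatter}

\section{Introduction}

A dynamical network can be described by a directed graph whose nodes carry signals and whose edges carry transfer functions [\cite{VandenHof2013}]. The transfer functions are usually unknown, but their \emph{signs} often are not. Flows between compartments are positive, for example, and a regulatory interaction may be known to activate or to inhibit.

We ask what such knowledge contributes to \emph{identifiability}. The graph is known, every node is excited, and a subset $\cC$ of the nodes is measured. The task is to decide whether the data determine the transfer functions from a node $i$ to its set of out-neighbours $\cN_i$.

For almost all network matrices, the answer is positive exactly when there are $|\cN_i|$ vertex-disjoint paths from $\cN_i$ to $\cC$ [\cite{Hendrickx2019}]. The main theorem of [\cite{vanWaarde2018}] gives identifiability for \emph{all} network matrices if the paths are \emph{constrained}, that is, unique for their starting and end nodes. The same authors later found a necessary and sufficient test, the graph simplification process [\cite{vanWaarde2020}]. Partial excitation has been studied since (see, e.g., [\cite{Cheng2021}], [\cite{Hansson2026}]). The two conditions for all network matrices use no signs. They therefore reject a graph because of cancellations that the known signs may exclude.

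In this paper each edge is positive, negative, or of unknown sign. When signs are prescribed, we impose a condition on principal minors (Property P4 below). Our results are the following.
\begin{enumerate}
\item For every sign specification, identifiability is equivalent to the absence of a \emph{blind labeling} of the nodes (Theorem~\ref{thm:exact}).
\item Constrained paths can be replaced by \emph{sign-constrained} paths, which may have any number of competitors of the same sign. Such paths are necessary towards every separator with $|\cN_i|$ nodes, so the condition is exact if $|\cC|=|\cN_i|$ (Theorem~\ref{thm:paths}).
\item For positive planar networks with $\cC$ on one face, the paths to a single separator decide identifiability, whatever the size of $\cC$. The test takes polynomial time. If moreover $i$ is unmeasured and has odd out-degree, the generic condition already suffices (Theorem~\ref{thm:planar}).
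\item The general problem is coNP-complete, even for positive edges and $|\cC|=|\cN_i|=2$. It is polynomial for acyclic graphs with $|\cC|=|\cN_i|$ (Theorem~\ref{thm:complexity}).
\end{enumerate}
If no sign is known, Theorem~\ref{thm:paths}(a) is the theorem of [\cite{vanWaarde2018}], and Theorem~\ref{thm:exact} is equivalent to the test of [\cite{vanWaarde2020}]. The improvement concerns known signs, and it can be large. For the $n$-node graphs of Example~\ref{ex:cylinder}, the latter test requires at least $n/6-1$ measured nodes, whereas three suffice if the edges are positive.

Several ideas come from other areas. Blind labelings extend the signing criterion for L-matrices ([\cite{Klee1984}], [\cite{Brualdi1995}]) from a matrix to a block of $(I-G)^{-1}$. Signs have been used in a related way for controllability [\cite{Mousavi2019}] and for steady-state responses [\cite{Yu2026}]. The special role of odd numbers of paths on a cylinder is known from total positivity ([\cite{Lam2012}], [\cite{Whiting2025}]). Contracting regions of constant sign to obtain a planar minor is an idea from [\cite{Holst1995}].

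Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:problem} formulates the problem. The results are proved in Section~\ref{sec:results}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $A_{\cW,\cU}$ for the submatrix of $A$ with rows $\cW$ and columns $\cU$, and $A_{\bullet i}$ for column $i$. The $i$-th unit vector is $e_i$, and an empty determinant equals $1$. A real square matrix is a \emph{P-matrix} if all its principal minors are positive.

If the matrix of absolute values $|A|$ has spectral radius below one, then $I-A$ is a P-matrix. Indeed, no principal minor of $I-\theta A$ vanishes for $\theta\in[0,1]$. This applies to every $n\times n$ matrix with zero diagonal and entries of modulus at most $1/n$.

\subsection{Graph theory}

Throughout, $\cG=(\cV,\cE)$ is a directed graph on $\cV=\{1,\dots,n\}$ without loops or parallel edges. Paths are directed, repeat no node, and may consist of a single node.

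Let $\cU,\cW\subseteq\cV$ both have $m$ elements. A \emph{linking} $\cL$ from $\cU$ to $\cW$ is a set of $m$ vertex-disjoint paths that start in $\cU$ and end in $\cW$. In particular, each node of $\cU\cap\cW$ is a path by itself. When both sets are listed in increasing order, $\cL$ induces a permutation. Its sign $\sgn\cL$ is the \emph{parity} of $\cL$. Given a matrix $A$, the weight $w(\cL)$ is the product of the entries $A_{kj}$ over the edges $(j,k)$ of $\cL$.

For arbitrary $\cU$ and $\cW$, a set $\cY\subseteq\cV$ \emph{separates} $\cU$ from $\cW$ if it meets every path from $\cU$ to $\cW$. By Menger's theorem, the minimum size of a separator equals the maximum number of vertex-disjoint paths from $\cU$ to $\cW$. Let $\cR(\cY)$ be the set of nodes reachable from $\cU$ by paths that avoid $\cY$. There is a minimum separator $\cY^*$ such that $\cR(\cY)\subseteq\cR(\cY^*)$ for all minimum separators $\cY$. It corresponds to the minimum cut with the largest source side, and a maximum flow computation finds it [\cite{Ford1962}]. We call $\cY^*$ the \emph{last minimum separator}.

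\subsection{Signs}

A \emph{sign specification} is a map $s:\cE\to\{+1,-1,*\}$, where $*$ means unknown. A \emph{completion} $\hat s$ of $s$ replaces each $*$ by $+1$ or $-1$. A real matrix $A$ has \emph{pattern} $\hat s$ if $\sgn A_{kj}=\hat s(j,k)$ for $(j,k)\in\cE$ and all other entries vanish. The \emph{sign} of a linking $\cL$ under $\hat s$ is
\[
\sgn\cL\cdot\prod_{(j,k)\text{ edge of }\cL}\hat s(j,k).
\]

\section{Problem statement and motivation}
\label{sec:problem}

We use the model of [\cite{vanWaarde2018}]:
\[
w(t)=G(q)w(t)+r(t)+v(t),\qquad y(t)=Cw(t).
\]
The excitation $r$ is known, $v$ is a disturbance, $q$ is the forward shift, and $C$ consists of the rows of $I$ indexed by $\cC$. The real rational matrix $G(z)$ is \emph{admissible} if it has three properties.
\begin{enumerate}[label=\textbf{P\arabic*.}]
\item Its entries are proper.
\item $G_{kj}\neq0$ exactly when $(j,k)\in\cE$.
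\item No principal minor of $I-G(\infty)$ vanishes.
\end{enumerate}
Signs enter through a fourth property.
\begin{enumerate}[label=\textbf{P\arabic*.},start=4]
\item For some real $\lambda$ that is not a pole of $G$, the pattern of $G(\lambda)$ is a completion of $s$ and $I-G(\lambda)$ is a P-matrix.
\end{enumerate}
Let $\cA(s)$ be the set of admissible matrices satisfying P4. If $s\equiv *$, we do not impose P4, so $\cA(s)$ is then exactly the class of [\cite{vanWaarde2018}].

\begin{rem}
The point $\lambda$ need not be known and may depend on $G$. Suppose that $s$ prescribes signs of first nonzero impulse response coefficients. Then P4 holds for large $\lambda$ whenever $G$ is strictly proper or $\cG$ is acyclic. For stable transfer functions with nonnegative impulse responses, P4 holds with $s\equiv+1$ and $\lambda=1$ if the spectral radius of $G(1)$ is below one.
\end{rem}

Put $T(G):=(I-G)^{-1}$. Sufficiently informative data determine $CT(G)$. The next example shows how signs help to recover $G$ from this matrix.

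\begin{exmp}
\label{ex:square}
Take the motivating graph of [\cite{vanWaarde2018}], with edges $(1,2)$, $(1,3)$, $(2,4)$, $(2,5)$, $(3,4)$, $(3,5)$ and $\cC=\{4,5\}$. The first column of $G$ can be recovered if
\[
G_{42}G_{53}-G_{43}G_{52}\neq0 .
\]
The two terms come from the two linkings from $\cN_1$ to $\cC$. Without sign information they can cancel. If $(3,4)$ is negative and the other edges are positive, they cannot. \hfill$\blacksquare$
\end{exmp}

\begin{defn}
Given $\cG$ and $s$, the pair $(i,\cN_i)$ is \emph{identifiable} from $\cC$ if all $G,\bar G\in\cA(s)$ with $CT(G)=CT(\bar G)$ satisfy $G_{\bullet i}=\bar G_{\bullet i}$. The graph $\cG$ is \emph{identifiable} from $\cC$ if this holds for every $i\in\cV$.
\end{defn}

We want to decide these properties from $\cG$, $s$ and $\cC$. There is nothing to identify if $\cN_i=\emptyset$, so we assume $\cN_i\neq\emptyset$.

\section{Main results}
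\label{sec:results}

Section~\ref{sub:rank} collects two algebraic lemmas, and Section~\ref{sub:graph} derives the conditions for general graphs. Sections~\ref{sub:planar} and~\ref{sub:complexity} treat planar networks and complexity.

\subsection{Rank conditions for identifiability}
\label{sub:rank}

Call a real matrix $A$ a \emph{test matrix} if its pattern is a completion of $s$ and $I-A$ is a P-matrix. For $s\equiv *$ we only require the principal minors of $I-A$ to be nonzero. The first lemma adapts the rank condition of [\cite{Hendrickx2019}] and [\cite{vanWaarde2018}].

\begin{lem}
\label{lem:rank}
If $T(A)_{\cC,\cN_i}$ has full column rank for every test matrix $A$, then $(i,\cN_i)$ is identifiable from $\cC$.
\end{lem}

\begin{pf}
Since $T(G)-T(\bar G)=T(G)(G-\bar G)T(\bar G)$, we have
\begin{equation}
\label{eq:difference}
CT(G)=CT(\bar G)\iff CT(G)(G-\bar G)=0 .
\end{equation}
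Let $G\in\cA(s)$. Then $G(\lambda)$ is a test matrix for some real $\lambda$. This follows from P4 or, if $s\equiv*$, from P2 and P3 with $\lambda$ large. Hence $T(G)_{\cC,\cN_i}$ has full column rank over the rational functions. Column $i$ of $G-\bar G$ is supported on $\cN_i$, so \eqref{eq:difference} forces it to vanish. \hfill$\square$
\end{pf}

The second lemma is a known extension of Mason's rule (cf. [\cite{Fomin2001}], [\cite{Talaska2012}]). We include a proof because the signs matter.

\begin{lem}
\label{lem:det}
Let $A_{kj}=0$ whenever $(j,k)\notin\cE$, let $I-A$ be invertible, and let $|\cU|=|\cW|=m$. Then
\begin{equation}
\label{eq:det}
\det T(A)_{\cW,\cU}=\sum_{\cL}\sgn\cL\; w(\cL)\,\frac{\Delta_{\cL}}{\det(I-A)} .
\end{equation}
The sum runs over the linkings from $\cU$ to $\cW$, and $\Delta_\cL$ is the principal minor of $I-A$ on the nodes outside $\cL$.
\end{lem}

\begin{pf}
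List the sets in increasing order as $u_1,\dots,u_m$ and $w_1,\dots,w_m$, and put $E=\sum_a e_{u_a}e_{w_a}^\top$. Then
\[
\det(I-A-\theta E)=\det(I-A)\det\bigl(I-\theta\,T(A)_{\cW,\cU}\bigr).
\]
On the right, the coefficient of $\theta^m$ is $(-1)^m\det(I-A)\det T(A)_{\cW,\cU}$.

Add to $\cG$ new edges $(w_a,u_a)$ of weight $\theta$, allowing loops and parallel edges. The left side is the sum of the weights of all families of vertex-disjoint cycles, with a factor $-1$ per cycle. A family that uses all $m$ new edges consists of a linking $\cL$ closed up by these edges, together with an arbitrary cycle family outside $\cL$. The first part contributes $(-1)^m\sgn\cL\,w(\cL)\theta^m$. The choices for the second part sum to $\Delta_\cL$. Comparing coefficients gives \eqref{eq:det}. \hfill$\square$
\end{pf}

\subsection{Graph-theoretic conditions for identifiability}
\label{sub:graph}

The rank condition fails when some excitation of $\cN_i$ produces no response at $\cC$. The following definition records the signs of such a response.

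\begin{defn}
Let $\cU,\cW\subseteq\cV$. A \emph{labeling} is a vector $\sigma\in\{-1,0,1\}^n$. Let $\cS$ be its support. Its \emph{boundary} $\cB$ consists of the nodes outside $\cS\cup\cU$ that have an in-neighbour in $\cS$. The labeling is \emph{blind} for $(\cU,\cW)$ under a completion $\hat s$ if:
\begin{enumerate}[label=\textbf{B\arabic*.}]
\item $\cS\neq\emptyset$ and $\cS\cap\cW=\emptyset$.
\item Each node of $\cS$ is reached from $\cS\cap\cU$ by a path whose edges $(j,k)$ all satisfy $\sigma_k=\hat s(j,k)\sigma_j$.
\item For each $k\in\cB$, the numbers $\hat s(j,k)\sigma_j$ with $(j,k)\in\cE$ include both $+1$ and $-1$.
\end{enumerate}
It is \emph{blind} for $(\cU,\cW)$ if this holds under some completion.
\end{defn}

Breadth-first search along the edges described in B2 partitions $\cS$ into trees, one rooted at each node of $\cS\cap\cU$. We call them the \emph{trees} of $\sigma$. A node $k\in\cS$ has a depth $d(k)\le n-1$ and, if $k\notin\cU$, a parent $p(k)$.

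\begin{lem}
\label{lem:kernel}
Let $A$ be a test matrix for which $T(A)_{\cW,\cU}$ does not have full column rank. Then some labeling is blind for $(\cU,\cW)$. If $I-A$ is a P-matrix, the completion can be taken to be the pattern of $A$.
\end{lem}

\begin{pf}
There is a vector $h\neq0$, supported on $\cU$, such that $x=T(A)h$ vanishes on $\cW$. Thus $x\neq0$ and
\begin{equation}
\label{eq:balance}
x_k=\sum_j A_{kj}x_j\qquad(k\notin\cU).
\end{equation}
Suppose first that $I-A$ is a P-matrix. Let $\hat s$ be the pattern of $A$ and $\sigma_k=\sgn x_k$. Then B1 holds, and B3 follows from \eqref{eq:balance}.

For B2 we use the argument of [\cite{Fiedler1962}]. Suppose that the set $\cX$ of nodes of $\cS$ violating B2 is nonempty. It is disjoint from $\cU$. For $k\in\cX$ and $j\notin\cX$ we have $A_{kj}x_j/x_k\le0$, since otherwise a path to $j$ as in B2 would extend to $k$. Let $D$ be the diagonal matrix with entries
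\[
D_{kk}=-\sum_{j\notin\cX}A_{kj}x_j/x_k\ge0\qquad(k\in\cX).
\]
By \eqref{eq:balance}, $(I-A_{\cX,\cX}+D)x_\cX=0$. But the determinant of this matrix is $\det(I-A_{\cX,\cX})$ plus a nonnegative combination of smaller principal minors of $I-A$. It is therefore positive, a contradiction.

In the remaining case $s\equiv*$. Let $\cS$ be the support of $x$, and let $\cX$ consist of the nodes of $\cS$ not reachable from $\cS\cap\cU$ inside $\cS$. Then $(I-A_{\cX,\cX})x_\cX=0$, so $\cX=\emptyset$. Label $\cS$ by $+1$ and all other nodes by $0$. By \eqref{eq:balance}, each boundary node has at least two incoming edges from $\cS$. For each boundary node make one of these negative, and make all other edges positive. Then B1--B3 hold. \hfill$\square$
\end{pf}

\begin{lem}
\label{lem:separator}
Suppose that $\cY$ separates $\cU$ from $\cW$. A labeling that is blind for $(\cU,\cY)$ is blind for $(\cU,\cW)$ under the same completion. If $|\cY|<|\cU|$, such a labeling exists under every completion.
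\end{lem}

\begin{pf}
By B1 and B2 the support lies in $\cR(\cY)$, which is disjoint from $\cW$. This proves the first claim. For the second, let $A$ have the entries $\hat s(j,k)/n$ on the edges. The matrix $T(A)_{\cY,\cU}$ has fewer rows than columns, so Lemma~\ref{lem:kernel} applies. \hfill$\square$
\end{pf}

We can now characterize identifiability.

\begin{thm}
\label{thm:exact}
For every graph $\cG$, sign specification $s$ and set $\cC$, the pair $(i,\cN_i)$ is identifiable from $\cC$ if and only if no labeling is blind for $(\cN_i,\cC)$.
\end{thm}

\begin{pf}
Sufficiency follows from Lemmas~\ref{lem:rank} and~\ref{lem:kernel}. For necessity, put $\cU=\cN_i$ and let $\sigma$ be blind for $(\cU,\cC)$ under $\hat s$. We construct two networks that the data cannot distinguish.

For a proper rational function $f=\sum_{t\ge0}f_tz^{-t}$, put $\|f\|=\sum_t2^t|f_t|$. The functions of finite norm form an algebra. Let $\varphi=1/(1-z^{-1}/2)$. If $\|g\|<1$, then the $t$-th coefficient of $\varphi\cdot(1+g)$ is
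\begin{equation}
\label{eq:positive}
2^{-t}\Bigl(1+\sum_{l\le t}2^lg_l\Bigr)\in(0,2^{1-t}).
\end{equation}

Let $\tau=\varepsilon/z$ with $0<\varepsilon\le1/(4n)$. Define functions $\xi_k$, $k\in\cS$, by $\xi_k=1$ on $\cS\cap\cU$ and, for $k\in\cS\setminus\cU$,
\begin{equation}
\label{eq:xi}
\xi_k=\xi_{p(k)}+\sum_j \hat s(j,k)\sigma_j\sigma_k\,\tau^{\,n+d(j)-d(k)}\xi_j .
\end{equation}
Here $j$ runs over the in-neighbours of $k$ in $\cS$ other than $p(k)$. All exponents are positive, so at $\tau=0$ the system is unitriangular when ordered by depth. Hence $\xi_k$ is a rational function of $\tau$ alone, with value $1$ at $\tau=0$. We can therefore choose $\varepsilon$ so small that $\|\xi_k\|<\infty$ and $\|1/\xi_k-1\|<1$ for all $k\in\cS$.

By B3, for each $k\in\cB$ there are numbers $c_{kj}\in(0,1]$, indexed by the in-neighbours $j\in\cS$ of $k$, with $\sum_jc_{kj}\hat s(j,k)\sigma_j=0$. For $(j,k)\in\cE$, set
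\[
G_{kj}=\hat s(j,k)\cdot
\begin{cases}
\tau, & k\in\cS\setminus\cU,\ j=p(k),\\
c_{kj}\tau^{\,n-d(j)}\varphi/\xi_j, & k\in\cB,\ j\in\cS,\\
\tau\varphi, & j=i,\\
\tau^n, & \text{otherwise},
\end{cases}
\]
and let all other entries be zero. The cases do not overlap, since $j=i$ implies $k\in\cU$.

Put $x_k=\sigma_k\tau^{d(k)}\xi_k$ on $\cS$ and $x_k=0$ elsewhere, and let $h=(I-G)x$. For $k\in\cS\setminus\cU$, equation \eqref{eq:xi} says that $h_k=0$. For $k\in\cB$,
\[
h_k=-\tau^n\varphi\sum_jc_{kj}\hat s(j,k)\sigma_j=0 .
\]
A node outside $\cS\cup\cU\cup\cB$ has no in-neighbour in $\cS$, so $h_k=0$ there too. Thus $h$ is supported on $\cU$. Since $G$ is strictly proper and $x\neq0$, we have $h\neq0$. Moreover $CT(G)h=Cx=0$.

Let $\bar G=G+\alpha\tau he_i^\top$ with $\alpha>0$. Then $\bar G_{\bullet i}\neq G_{\bullet i}$, while $CT(\bar G)=CT(G)$ by \eqref{eq:difference}. For $k\in\cU$,
\[
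\bar G_{ki}=\hat s(i,k)\,\tau\varphi\cdot\bigl(1+\alpha\hat s(i,k)h_k/\varphi\bigr).
\]
The function $h_k/\varphi$ has finite norm. Indeed, this is true of $1/\varphi$ and of the entries of $x$, and each nonzero entry in row $k$ of $G$ is $\pm\tau\varphi$ or $\pm\tau^n$. Choose $\alpha$ with $\alpha\|h_k/\varphi\|<1$ for all $k\in\cU$.

By \eqref{eq:positive}, each edge $(j,k)$ now has, in both $G$ and $\bar G$, a nonzero strictly proper transfer function. Its nonzero coefficients have sign $\hat s(j,k)$, and their moduli sum to at most $4\varepsilon\le1/n$. So both matrices satisfy P1--P4, with $\lambda=1$. \hfill$\square$
\end{pf}

\begin{rem}
The two networks just constructed are stable and strictly proper, have arbitrarily small gains, and have impulse responses of constant sign. Theorem~\ref{thm:exact}, and hence each result below, remains valid if $\cA(s)$ is restricted by any of these properties. In the other direction, Lemma~\ref{lem:rank} uses P4 only for $G$. Identifiability thus distinguishes $G_{\bullet i}$ among all admissible $\bar G$, whatever their signs.
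\end{rem}

Next we turn to paths. In Example~\ref{ex:square}, a second linking did no harm as long as it had the same sign as the first.

\begin{defn}
A linking from $\cU$ to $\cW$ is \emph{sign-constrained} if, under every completion of $s$, all linkings from $\cU$ to $\cW$ have the same sign.
\end{defn}

\begin{rem}
\label{rem:special}
Changing the completion on one edge changes the sign of exactly those linkings that use it. So a linking is sign-constrained if and only if all linkings between the same sets use the same edges of unknown sign and have equal signs under one completion. For $s\equiv*$ this means that the linking is unique, that is, constrained. For $s\equiv+1$ it means only that all these linkings have the same parity.
\end{rem}

\begin{thm}
\label{thm:paths}
Let $\cG$, $s$ and $\cC$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If there is a sign-constrained linking from $\cN_i$ to a subset of $\cC$, then $(i,\cN_i)$ is identifiable from $\cC$.
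\item Suppose that $(i,\cN_i)$ is identifiable from $\cC$. Let $\cY$ separate $\cN_i$ from $\cC$, with $|\cY|\le|\cN_i|$. Then $|\cY|=|\cN_i|$, and there is a sign-constrained linking from $\cN_i$ to $\cY$.
\item If $|\cC|=|\cN_i|$, the condition in (a) is necessary and sufficient.
\end{enumerate}
\end{thm}

\begin{pf}
(a) Let the linking end in $\cW\subseteq\cC$, and let $A$ be a test matrix. If $s\equiv*$, the sum \eqref{eq:det} for $\det T(A)_{\cW,\cN_i}$ consists of one nonzero term. Otherwise $I-A$ is a P-matrix, so the terms are nonzero and have a common sign. In both cases the determinant is nonzero, and Lemma~\ref{lem:rank} applies.

(b) By Theorem~\ref{thm:exact} and Lemma~\ref{lem:separator}, no labeling is blind for $(\cN_i,\cY)$, and $|\cY|=|\cN_i|$. By Lemma~\ref{lem:kernel}, the function $f(A)=\det T(A)_{\cY,\cN_i}$ vanishes at no test matrix. In particular, a linking exists by \eqref{eq:det}.

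Suppose that two linkings $\cL_1$ and $\cL_2$ have opposite signs under a completion $\hat s$. The matrices with pattern $\hat s$ and entries of modulus at most $1/n$ form a convex set of test matrices. Within this set, give the edges of $\cL_1$ modulus $1/n$ and let all other entries tend to zero. The principal minors of $I-A$ tend to $1$, and the weights of all other linkings tend to $0$. By \eqref{eq:det}, $f$ eventually has the sign of $\cL_1$. The same argument applies to $\cL_2$. By continuity $f$ vanishes somewhere in the set, a contradiction.

(c) Apply (b) with $\cY=\cC$. \hfill$\square$
\end{pf}

\begin{rem}
The condition on minors in P4 cannot be omitted. Take the edges $(i,u)$, $(u,c)$, $(u,a)$, $(a,c)$, $(a,b)$ with gain $1$, the edge $(b,a)$ with gain $2$, and $\cC=\{c\}$. Then P1--P3 hold and both paths from $u$ to $c$ are positive, but $T(G)_{cu}=1+1/(1-2)=0$.
\end{rem}

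\begin{exmp}
\label{ex:cylinder}
Take $p\ge2$ layers of three nodes $(a,l)$, with $a\in\mathbb Z/3\mathbb Z$ and $1\le l\le p$, so that $n=3p$. For $l<p$, node $(a,l)$ has out-neighbours $(a,l+1)$ and $(a+1,l+1)$.

Let $s\equiv+1$ and measure the last layer. Suppose that $\sigma$ is blind for some $(\cN_i,\cC)$, and let $l<p$ be the last layer that meets its support. Then layer $l+1$ avoids $\cS\cup\cN_i$. If $\sigma_{(a,l)}\neq0$, condition B3 at $(a+1,l+1)$ gives $\sigma_{(a+1,l)}=-\sigma_{(a,l)}$. Three such steps yield a contradiction. So $\cG$ is identifiable from three nodes.

Now let $s\equiv*$, and take $i$ in a layer $l\le p-2$. Label $\cN_i$ and all of layer $l+2$ by $+1$. Each boundary node has two incoming edges from the support. Make one of them negative, and all other edges positive. This labeling is blind unless layer $l+1$ or $l+2$ contains a measured node. Identifiability of $\cG$ therefore requires at least $\lfloor(p-1)/2\rfloor\ge n/6-1$ measured nodes. \hfill$\blacksquare$
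\end{exmp}

\subsection{Positive planar networks}
\label{sub:planar}

If $|\cC|>|\cN_i|$, Theorem~\ref{thm:paths} leaves a gap between its sufficient and its necessary condition. We close it for positive planar networks.

Let $\cG^+$ be the simple undirected graph underlying $\cG$, extended by a new vertex $\omega$ adjacent to all nodes of $\cC$. It is planar exactly when $\cG$ has a plane drawing with $\cC$ on one face. Directed cycles are allowed. We use three known facts.
\begin{enumerate}[label=\textbf{F\arabic*.}]
\item A simple bipartite planar graph with $N\ge3$ vertices has at most $2N-4$ edges.
\item In a plane graph, internally disjoint paths between two vertices have opposite cyclic orders at their two ends.
\item In a plane directed graph, one can decide in polynomial time whether prescribed pairs of nodes are joined by vertex-disjoint paths, in each of two cases: all these nodes lie on one face [\cite{Ding1992}], or the starting nodes lie on one face and the end nodes on another [\cite{Colin2011}].
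\end{enumerate}

The next lemma does not need planarity. It connects the boundary of a largest blind labeling to the measured nodes.

\begin{lem}
\label{lem:maximal}
Let $\sigma$ have a largest support among the labelings that are blind for $(\cU,\cC)$ under $\hat s$. Then there are $|\cB|$ vertex-disjoint paths from $\cB$ to $\cC$ that avoid $\cS\cup\cU$.
\end{lem}

\begin{pf}
Delete $\cS\cup\cU$ from $\cG$ to obtain $\cG'$. If the paths do not exist, then fewer than $|\cB|$ nodes separate $\cB$ from $\cC\setminus\cU$ in $\cG'$. By Lemma~\ref{lem:separator}, some labeling $\sigma'$ of $\cG'$ is blind for $(\cB,\cC\setminus\cU)$ under $\hat s$. Extend $\sigma'$ by zero. We show that $\sigma+\sigma'$ is blind for $(\cU,\cC)$, contrary to maximality.

Condition B1 is clear. Let $k\in\cB$ with $\sigma'_k\neq0$. By B3 for $\sigma$, it has an in-neighbour $j\in\cS$ with $\hat s(j,k)\sigma_j=\sigma'_k$. The paths given by B2 for $\sigma$ and $\sigma'$ can thus be concatenated, which proves B2. Finally, consider a boundary node of $\sigma+\sigma'$. If it lies in $\cB$, then B3 is inherited from $\sigma$. Otherwise it is a boundary node of $\sigma'$ in $\cG'$, and B3 is inherited from $\sigma'$. \hfill$\square$
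\end{pf}

By Theorem~\ref{thm:paths}(b) and Menger's theorem, identifiability requires a linking from $\cN_i$ to a subset of $\cC$. This is the generic condition of [\cite{Hendrickx2019}]. The following theorem states exactly what must be added to it.

\begin{thm}
\label{thm:planar}
Let $s\equiv+1$ and let $\cG^+$ be planar. Assume that there is a linking from $\cN_i$ to a subset of $\cC$, and let $\cY^*$ be the last minimum separator of $\cN_i$ from $\cC$.
\begin{enumerate}[label=(\alph*)]
\item The pair $(i,\cN_i)$ is identifiable from $\cC$ if and only if all linkings from $\cN_i$ to $\cY^*$ have the same parity.
\item If $i\notin\cC$ and $|\cN_i|$ is odd, then $(i,\cN_i)$ is identifiable from $\cC$.
\item The condition in (a) can be tested in polynomial time.
\end{enumerate}
\end{thm}

\begin{pf}
Put $\cU=\cN_i$ and $m=|\cU|=|\cY^*|$. Fix a linking $\cL_0$ from $\cU$ to some $\cW\subseteq\cC$, and fix a plane drawing of $\cG^+$. Each path of $\cL_0$ contains exactly one node of $\cY^*$. In particular, a linking from $\cU$ to $\cY^*$ exists.

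(a) Necessity is Theorem~\ref{thm:paths}(b). Conversely, suppose that $(i,\cN_i)$ is not identifiable from $\cC$. By Theorem~\ref{thm:exact} there is a blind labeling for $(\cU,\cC)$. Take one with a largest support, and let $Q_b$, $b\in\cB$, be the paths of Lemma~\ref{lem:maximal}. Put $\rho=|\cS\cap\cU|\ge1$ and $\beta=|\cB|$. We claim that
\begin{equation}
\label{eq:euler}
\beta\le\rho .
\end{equation}

All out-neighbours of $i$ lie in $\cU$. Hence, if $i\in\cS$, then $i$ is a leaf of its tree, is not a root, and has no edge to $\cB$. In that case remove $i$ from its tree. Because $s\equiv+1$, the labeling is constant on each tree. By B3, every $b\in\cB$ is therefore adjacent to two \emph{different} trees.

In $\cG^+$, contract each of the $\rho$ trees and each path $Q_b$ to a vertex. These sets are connected and pairwise disjoint, so the result is planar. Each $Q_b$ is adjacent to $\omega$ and to two trees, and $i$ is adjacent to every tree.

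If $i$ lies on no $Q_b$, take the bipartite subgraph with the trees and $\omega$ on one side, and the $Q_b$ and $i$ on the other. By F1,
\[
3\beta+\rho\le2(\rho+\beta+2)-4 .
\]
If $i$ lies on some $Q_b$, then that path is adjacent to $\omega$ and to all trees. Take only the paths on the second side. By F1,
\[
3(\beta-1)+\rho+1\le2(\rho+\beta+1)-4 .
\]
Both inequalities reduce to \eqref{eq:euler}.

The set $\cY=\cB\cup(\cU\setminus\cS)$ separates $\cU$ from $\cC$. To see this, follow a path to $\cC$ from its last node in $\cU$. If that node is not in $\cY$, it is in $\cS$. The path must then leave $\cS$, and it does so at a node of $\cB$.

By \eqref{eq:euler} we have $|\cY|\le m$, so $\cY$ is a minimum separator. Since $\cS$ avoids $\cY$, condition B2 gives $\cS\subseteq\cR(\cY)\subseteq\cR(\cY^*)$. The labeling is thus blind for $(\cU,\cY^*)$. Apply Theorems~\ref{thm:exact} and~\ref{thm:paths}(a) with $\cY^*$ as the measured set. They show that the linkings from $\cU$ to $\cY^*$ are not sign-constrained, so both parities occur.

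(b) A linking from $\cU$ can contain $i$ only as an end node, because every out-neighbour of $i$ starts a path of the linking. Suppose that $i\notin\cW$. Then each linking from $\cU$ to $\cW$ extends to $m$ internally disjoint paths between $i$ and $\omega$ in $\cG^+$. By F2, its bijection $\cU\to\cW$ carries the cyclic order around $i$ to the reversed cyclic order around $\omega$. There are $m$ such bijections, and any two differ by a power of an $m$-cycle. For odd $m$ they have the same parity, and Theorem~\ref{thm:paths}(a) applies.

(c) The drawing, $\cL_0$ and $\cY^*$ can be computed in polynomial time. Call the parts of the paths of $\cL_0$ from $\cY^*$ to $\cW$ the \emph{tails}. They avoid $\cR(\cY^*)$, since $\cY^*$ is a separator. Let $\cK$ consist of the tails, the nodes of $\cR(\cY^*)$, and all edges leaving these nodes. The linkings from $\cU$ to $\cW$ in $\cK$ are exactly the linkings from $\cU$ to $\cY^*$ in $\cG$, extended by the tails. It suffices to list the bijections that they induce and to compare parities.

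If $i\notin\cW$, the proof of (b) leaves $m$ candidate bijections. In $\cK-i$, the set $\cU$ lies on the face containing the position of $i$, and $\cW$ lies on the face containing that of $\omega$. Whether or not these faces coincide, F3 tests each candidate.

If $i\in\cW$, enumerate the starting node $u$ and the last edge $(j,i)$ of the path that ends in $i$. The other $m-1$ paths, together with the edge $\{i,\omega\}$, give $m$ internally disjoint paths between $i$ and $\omega$. By F2, the bijection from $\cU\setminus\{u\}$ to $\cW\setminus\{i\}$ is then determined. It remains to test these pairs, together with $(u,j)$, in $\cK-i$. All nodes involved are adjacent to $i$ or $\omega$ in $\cG^+$, and $i$ is adjacent to $\omega$. They therefore lie on one face, and F3 applies. \hfill$\square$
\end{pf}

A maximum flow computation decides whether the assumed linking exists. Treating each node in turn gives the following.

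\begin{cor}
If $s\equiv+1$ and $\cG^+$ is planar, then identifiability of $\cG$ from $\cC$ can be decided in polynomial time.
\end{cor}

\begin{rem}
Neither hypothesis in (b) can be dropped. Example~\ref{ex:square} with $s\equiv+1$ fails for out-degree two. For a measured node, let $\cN_i=\{u_1,u_2,u_3\}$ and $\cC=\{i,c_1,c_2\}$. Add edges from $u_1,u_2$ to $c_1$, from $u_2,u_3$ to $c_2$, and from $u_1,u_2,u_3$ to $i$. Then $\cG^+$ is planar and a linking exists, but the labels $+1,-1,+1$ on $u_1,u_2,u_3$ form a blind labeling.
\end{rem}

\begin{rem}
Theorem~\ref{thm:planar} also holds for \emph{balanced} signs, meaning $s(j,k)=\delta_j\delta_k$ for some $\delta\in\{\pm1\}^n$. Conjugating $G$ by $\operatorname{diag}(\delta)$ reduces this case to $s\equiv+1$.
\end{rem}

\subsection{Complexity of verification}
\label{sub:complexity}

For $s\equiv*$, identifiability can be tested in polynomial time on all graphs [\cite{vanWaarde2020}]. The next theorem shows that with signs some restriction on the graph is needed, unless $\mathrm P=\mathrm{NP}$.

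\begin{thm}
\label{thm:complexity}
Consider the problem of deciding whether $(i,\cN_i)$ is identifiable from $\cC$.
\begin{enumerate}[label=(\alph*)]
\item It is coNP-complete, even if $s\equiv+1$ and $|\cC|=|\cN_i|=2$.
\item It is solvable in polynomial time, for arbitrary $s$, if $\cG$ is acyclic and $|\cC|=|\cN_i|$.
\end{enumerate}
\end{thm}

\begin{pf}
(a) A completion and a blind labeling certify a negative answer, so the problem is in coNP. It is NP-complete to decide whether a directed graph with distinct nodes $a_1,a_2,b_1,b_2$ has vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ [\cite{Fortune1980}]. Given such a graph, add nodes $i,u_1,u_2,c_1,c_2$, the edges
\[
(i,u_l),\quad(u_l,a_l),\quad(b_l,c_l)\qquad(l=1,2),
\]
and the edges $(u_1,c_2)$ and $(u_2,c_1)$. Let $s\equiv+1$ and $\cC=\{c_1,c_2\}$. The last two edges form a linking from $\cN_i$ to $\cC$. A linking of the other parity joins $u_1$ to $c_1$ and $u_2$ to $c_2$, and exists exactly when the two required paths do. By Theorem~\ref{thm:paths}(c), identifiability is equivalent to their absence.

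(b) Treat the edge entries of $A$ as indeterminates, and let $M=(I-A)_{\cV\setminus\cN_i,\,\cV\setminus\cC}$. All principal minors of $I-A$ equal $1$. Jacobi's identity for complementary minors and Lemma~\ref{lem:det} give
\[
\det M=\pm\det T(A)_{\cC,\cN_i}=\pm\sum_\cL\sgn\cL\;w(\cL).
\]
A nonzero term in the permutation expansion of $\det M$ is determined by the edge entries it uses, since its other factors come from $I$. Distinct terms are thus distinct monomials, and so are the weights of distinct linkings. Hence terms and linkings correspond bijectively, with equal signs up to a common factor.

Bipartite matching decides whether a nonzero term exists, and whether each edge of unknown sign occurs in all terms or in none. By Remark~\ref{rem:special} and Theorem~\ref{thm:paths}(c), it remains to decide whether all nonzero terms have the same sign under one completion. This is the recognition of sign-nonsingular matrices, which takes polynomial time ([\cite{Robertson1999}], [\cite{McCuaig2004}]). \hfill$\square$
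\end{pf}

\section{Conclusions}
\label{sec:concl}

We have characterized identifiability of fully excited networks when any subset of the edge signs is known in the sense of P4. Uniqueness of the vertex-disjoint paths can be relaxed to agreement of their signs, and this is exact when $|\cC|=|\cN_i|$. For positive planar networks measured on one face, a parity condition at one separator is exact for any number of measured nodes and can be tested efficiently. Our results do not settle the complexity for planar networks with unbalanced signs or with measured nodes on several faces.

\end{document}
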